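# Why are Sensitive Transformers Brittle? A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformers can express highly sensitive functions such as PARITY, yet rarely learn them. Hahn and Rofin (2024) traced this to the loss landscape: if a transformer has high average sensitivity, arbitrarily small parameter perturbations change its predictions substantially on long inputs. We give a short, self-contained proof of their theorem. It rests on one observation: layer norm sends a line to at most half a circle, so a random bias makes it Lipschitz in expectation. The proof needs no concentration inequality, union bound or Fourier analysis. It also strengthens the theorem, removing the condition on the width, the additive error term and a factor of 2.

## 1 Introduction

What a transformer can represent is a poor guide to what it learns. PARITY has an exact implementation at all input lengths, but training does not find it (Chiang and Cholak, 2022). More broadly, transformers favor functions whose value seldom changes when one bit is flipped (Bhattamishra et al., 2023). The main theorem of Hahn and Rofin (2024) accounts for this by bounding the sharpness $L_{\rho,n}$ from below by the average sensitivity $as_n$. Both quantities are defined below.

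**Fact 1** (Hahn and Rofin, 2024, Theorem 6). *Suppose the transformer $T_\theta$ has $L$ layers, width $d>12L$, and outputs in $[-1,1]$. Then*

$$\lim_{\rho\to0}\liminf_{n\to\infty}L_{\rho,n}(T_\theta)\ \ge\ \liminf_{n\to\infty}\frac{as_n(T_\theta)}{2n}-L\exp(-\Omega(d)).$$

*For outputs in $\{\pm1\}$, the denominator $2n$ may be replaced by $n$.*

**Earlier arguments go through the layer norm blowup.** Without layer norm, soft attention lets one bit move the activations at other positions by only $O(1/n)$ (Hahn, 2020; Li et al., 2023). Layer norm divides by a standard deviation that may be tiny, so it can amplify this change without bound. Hahn and Rofin bound sensitivity by the largest such amplification, the *blowup*. They then show that, after a random perturbation, the blowup is probably moderate at all positions and on all Hamming neighbors of an input at once. The union bound this requires is the source of the condition $d>12L$. Finally, a Fourier-analytic lemma converts the drop in sensitivity into sharpness.

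We know of no other proof of Fact 1. The closest later work is by Kövér et al. (2026), who adapt the blowup method to a different question. They show that a random transformer recognizer almost surely has at least $n^{(d-1)/(2L)-5}$ inputs of sensitivity zero for large $n$.

**The blowup need not be bounded.** We keep two ideas of Hahn and Rofin: compare the sensitivity before and after the perturbation, and use the noise in the bias that precedes each layer norm. However, we average over this noise one layer at a time. After averaging, layer norm acts like a Lipschitz map, and the elementary induction for transformers without layer norm goes through. The triangle inequality then finishes the proof. The whole argument is in Appendices A and B.

## 2 Model of Transformers

We use the model of Hahn and Rofin, with $L$ layers, $H$ heads and width $d$. Norms are Euclidean for vectors and spectral for matrices. An input $x\in\{\pm1\}^n$ is embedded as $y_i^{(0)}=e(x_i)+p_i\in\mathbb R^d$. As in their analysis, where the bound is called $C_P$, the positional encodings $p_i$ are bounded.

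Head $h$ of layer $k$ computes logits, weights and a weighted mean:

$$a_{ij}^{(k,h)}=(K_{k,h}y_j^{(k-1)})^TQ_{k,h}y_i^{(k-1)},\qquad 
\hat a_{ij}^{(k,h)}=\frac{\exp a_{ij}^{(k,h)}}{\sum_s\exp a_{is}^{(k,h)}},\qquad 
m_i^{(k,h)}=\sum_j\hat a_{ij}^{(k,h)}y_j^{(k-1)}.$$

An MLP and layer norm follow:

$$Y_i^{(k)}=g_k\Big(y_i^{(k-1)}+\sum_{h}V_{k,h}m_i^{(k,h)}\Big)+\beta_k,\qquad y_i^{(k)}=\mathrm{LN}\big(Y_i^{(k)}\big).\tag{1}$$

Here $g_k(z)=z+W_k'\phi(W_kz+c_k)$ for a locally Lipschitz activation $\phi$, such as ReLU. We write the MLP's output bias $\beta_k$ separately. Layer norm is

$$\mathrm{LN}(z)=\frac{z-\mathrm{mean}(z)\mathbf 1}{\sqrt{\sigma^2(z)+\epsilon}},\qquad\epsilon\ge0,$$

where $\sigma^2(z)$ is the variance of the entries of $z$ and $0/0$ is read as $0$. Thus $\|\mathrm{LN}(z)\|\le\sqrt d$. The prediction is $T_\theta(x)=v^Ty_n^{(L)}$. It vanishes if $d=1$, so we take $d\ge2$.

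The vector $\theta\in\mathbb R^D$ collects all parameters other than the positional encodings. In particular, $D$ does not depend on $n$.

## 3 Average Sensitivity

Let $x^{\oplus q}$ be $x$ with bit $q$ flipped. Expectations over $x$ are uniform on $\{\pm1\}^n$.

**Definition 2** (see O'Donnell, 2014). For $f:\{\pm1\}^n\to\mathbb R$, set

$$s(x,f)=\frac14\sum_{q=1}^n|f(x)-f(x^{\oplus q})|^2,\qquad as_n(f)=\mathbb E_x\,s(x,f).$$

For example, PARITY has $as_n=n$. For vector-valued $f$, we also use the unsquared sum

$$\mathrm I[f](x)=\sum_{q=1}^n\|f(x)-f(x^{\oplus q})\|,$$

usually omitting the argument $x$. Two outputs of layer norm are at most $2\sqrt d$ apart, so

$$s(x,T_\theta)\le\tfrac12\sqrt d\,\|v\|^2\,\mathrm I[y_n^{(L)}].\tag{2}$$

## 4 Perturbed Transformers are Insensitive

Let $\Delta$ be uniform on the sphere of radius $\rho$ in $\mathbb R^D$. However sensitive $T_\theta$ is, adding $\Delta$ reduces its expected sensitivity to a constant.

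**Theorem 3** (Bounded Sensitivity). *For every transformer $T_\theta$ and every $\rho>0$, there is $B<\infty$ such that, for all $n$ and all $x\in\{\pm1\}^n$,*

$$\mathbb E_\Delta\,s(x,T_{\theta+\Delta})\le B.$$

Appendix A proves this by following one number through the network, namely $\max_i\mathbb E\,\mathrm I[y_i^{(k)}]$. It is bounded at the input. Attention and the MLP multiply it by at most a constant, and the random bias ensures that layer norm does too.

## 5 Sensitivity Forces Sharpness

The *average direction sharpness* measures how far the perturbation moves the predictions:

$$L_{\rho,n}(T_\theta)=\mathbb E_x\mathbb E_\Delta\big(T_{\theta+\Delta}(x)-T_\theta(x)\big)^2.$$

**Theorem 4** (Main Result). *For every transformer $T_\theta$, every $\rho>0$ and every $n$, with $B$ as in Theorem 3,*

$$\sqrt{L_{\rho,n}(T_\theta)}\ \ge\ \sqrt{\frac{as_n(T_\theta)}{n}}-\sqrt{\frac Bn}.\tag{3}$$

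*In particular,*

$$\liminf_{n\to\infty}L_{\rho,n}(T_\theta)\ \ge\ \liminf_{n\to\infty}\frac{as_n(T_\theta)}{n}.\tag{4}$$

Appendix B derives this from Theorem 3 by the triangle inequality.

Since (4) holds for each $\rho>0$, it passes to the limit $\rho\to0$, read as a lower limit should the limit not exist. This gives both the real-valued and the Boolean case of Fact 1. No assumption on the width or the output range is needed, and there is no error term.

## 6 Implications

Nothing in this section is used in the proof of Theorem 4.

**PARITY.** By (3), a transformer of any width and depth that computes PARITY has $L_{\rho,n}\ge1-2\sqrt{B/n}$.

**Causal Masking.** Hahn and Rofin leave masked attention open. Theorems 3 and 4 hold for it with the same proof (Remark 9).

**Length-Dependent Weights.** Hahn and Rofin note that their theorem extends to suitably bounded weights depending on $n$, even when first-layer logits grow like $\log n$. Ours extends in the same way. A symmetry argument takes the place of their Chernoff bound (Appendix C.1).

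**Proposition 5.** *Fix the architecture and $\rho>0$. Let $\theta_1,\theta_2,\dots$ be parameter vectors whose entries are uniformly bounded, except possibly in the matrices $K_{1,h}$ and $Q_{1,h}$. Then (3) and (4) hold with $\theta_n$ in place of $\theta$, for some $B$ independent of $n$.*

**Layer Norm Blowup.** Their route to Fact 1 passes through a lower bound on the blowup (their Corollary 5), which has independent interest. It too follows quickly from our lemmas (Appendix C.2). Set

$$\tau_k(x)=1+\max_i\big(\sigma^2(Y_i^{(k)}(x))+\epsilon\big)^{-1/2},\qquad \mathrm{Blowup}(x)=\prod_{k=1}^L\tau_k(x).$$

**Proposition 6.** *We have $C\,\mathbb E_x[\mathrm{Blowup}(x)]\ge as_n(T_\theta)^2/n$. For fixed $L$, the constant $C$ is at most $\exp\big(4d\sum_{k\ge2}\max_h\|K_{k,h}^TQ_{k,h}\|\big)$ times a polynomial in $H$, $d$, $\|v\|$, the $\|V_{k,h}\|$, the embedding bound and the Lipschitz constants of the MLPs.*

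Because $\mathrm{Blowup}\ge1$, this gives $\sqrt C\,\mathbb E[\mathrm{Blowup}^2]\ge as_n/\sqrt n$. Their corollary has $as_n/\sqrt{n\log n}-H/n$ on the right.

## 7 Discussion

The two proofs of the sharpness theorem compare as follows.

| Task | Hahn and Rofin (2024) | Here |
|---|---|---|
| Passing through layers | Recursion carrying the blowups at $x$ and its neighbors | Recursion for one number |
| Controlling layer norm | Norm concentration, spherical caps, union bounds | One integral of a monotone function |
| Handling the spherical noise | Conditioning and radial projection | Comparison with a cube |
| Deducing sharpness | Truncation of the Fourier spectrum | Triangle inequality |

Most of our ingredients are familiar. Lemma 7 is a version of the attention estimates of Hahn (2020) and Li et al. (2023). Smoothing a function by uniform noise is standard (e.g., Duchi et al., 2012), and Lemma 8 uses the classical translation estimate for functions of bounded variation. The relation between sphere and ball goes back to Archimedes; see Barthe et al. (2005) for higher dimensions. Our contribution is to apply the translation estimate to layer norm inside the induction, which makes tail bounds unnecessary.

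## 8 Conclusion

Layer norm can be arbitrarily steep, but its total variation along any line is bounded. A transformer can therefore exploit the steepness only if its biases are finely tuned. This is enough to force the sharpness of sensitive transformers.

## Limitations

The constant $B$ is very large, so (3) says little at practical input lengths. Like the original proof, ours uses bounded positional encodings and a perturbed bias before each layer norm. It also covers further layer norms that have their own preceding bias. We do not treat layer norms without one, for which Hahn and Rofin sketch a separate argument. The results describe the loss landscape and make no claim about training dynamics.

## References

- F. Barthe, O. Guédon, S. Mendelson, and A. Naor. 2005. A probabilistic approach to the geometry of the $\ell_p^n$-ball. *Annals of Probability*, 33(2).
- S. Bhattamishra, A. Patel, V. Kanade, and P. Blunsom. 2023. Simplicity bias in transformers and their ability to learn sparse Boolean functions. *ACL*.
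- D. Chiang and P. Cholak. 2022. Overcoming a theoretical limitation of self-attention. *ACL*.
- J. Duchi, P. Bartlett, and M. Wainwright. 2012. Randomized smoothing for stochastic optimization. *SIAM Journal on Optimization*, 22(2).
- M. Hahn. 2020. Theoretical limitations of self-attention in neural sequence models. *TACL*, 8.
- M. Hahn and M. Rofin. 2024. Why are sensitive functions hard for transformers? *ACL*. arXiv:2402.09963.
- B. Kövér, A. Butoi, A. Svete, M. Hahn, and R. Cotterell. 2026. Understanding the parameter space geometry of transformers encoding Boolean functions. *ICML*. arXiv:2606.08768.
- Y. Li, M. E. Ildiz, D. Papailiopoulos, and S. Oymak. 2023. Transformers as algorithms: Generalization and stability in in-context learning. *ICML*.
- R. O'Donnell. 2014. *Analysis of Boolean Functions*. Cambridge University Press.

## A Proof of Theorem 3

The inputs to layer $k$ have norm at most $R_k$, where $R_1=\sup_{i,x_i}\|e(x_i)+p_i\|$ and $R_k=\sqrt d$ for $k\ge2$. The argument of $g_k$ in (1) therefore lies in the ball of radius $R_k(1+\sum_h\|V_{k,h}\|)$. Let $\lambda_k$ be the Lipschitz constant of $g_k$ on this ball, and put

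$$A_k=\lambda_k\Big(1+\sum_h\|V_{k,h}\|\exp\big(4R_k^2\|K_{k,h}^TQ_{k,h}\|\big)\Big).$$

These constants do not depend on $n$, and they are bounded on bounded sets of parameters.

### A.1 Attention is Lipschitz

**Lemma 7.** *For every input, layer $k$ and position $i$,*

$$\mathrm I[Y_i^{(k)}]\le A_k\Big(\mathrm I[y_i^{(k-1)}]+\frac1n\sum_j\mathrm I[y_j^{(k-1)}]\Big).$$

*Proof.* Fix a bit $q$ and a head, drop the indices $k,h$, and let $M=R^2\|K^TQ\|$. Move all the layer's inputs $y_j$ linearly, in unit time, from their values on $x$ to their values on $x^{\oplus q}$. Their norms stay at most $R$, and their speeds are $\delta_j=\|y_j(x)-y_j(x^{\oplus q})\|$. Differentiating the softmax gives

$$\dot m_i=\sum_j\hat a_{ij}\big(\dot y_j+\dot a_{ij}\,(y_j-m_i)\big).$$

Here $|\dot a_{ij}|\le R\|K^TQ\|(\delta_i+\delta_j)$ and $\|y_j-m_i\|\le2R$. Also $|a_{ij}|\le M$, so $\hat a_{ij}\le\exp(2M)/n$. Using $1+2M\le\exp(2M)$, we get

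$$\|\dot m_i\|\le2M\delta_i+(1+2M)\sum_j\hat a_{ij}\delta_j\le\exp(4M)\Big(\delta_i+\frac1n\sum_j\delta_j\Big).$$

The right side thus bounds $\|m_i(x)-m_i(x^{\oplus q})\|$. Insert this bound for each head into (1), and sum over $q$. ∎

### A.2 Layer Norm is Lipschitz on Average

**Lemma 8.** *Let $\xi$ be uniform on $[-\rho,\rho]^d$. For all $z,z'\in\mathbb R^d$ and all $\epsilon\ge0$,*

$$\mathbb E_\xi\|\mathrm{LN}(z+\xi)-\mathrm{LN}(z'+\xi)\|\le\frac{\pi d}{2\rho}\|z-z'\|.$$

*Proof.* Define the affine map $u(z)=(z-\mathrm{mean}(z)\mathbf 1,\ \sqrt{d\epsilon})\in\mathbb R^{d+1}$. Then $\mathrm{LN}(z)$ consists of the first $d$ coordinates of $\sqrt d\,u(z)/\|u(z)\|$.

Suppose first that $z'$ arises from $z$ by adding $\eta>0$ to one coordinate. Call the corresponding coordinate of $\xi$ by the name $t$, and condition on the others. Then, for fixed vectors $u_0$ and $w\neq0$,

$$u(z+\xi)=u_0+tw,\qquad u(z'+\xi)=u_0+(t+\eta)w.$$

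As $t$ increases, the direction of $u_0+tw$ travels along half a great circle, and its angle $\alpha(t)\in[0,\pi]$ with $-w$ is nondecreasing. (If the line meets the origin, $\alpha$ jumps there from $0$ to $\pi$, and we ignore the two values of $t$ at which one of the vectors vanishes.) A chord is no longer than its arc, so the conditional expectation is at most

$$\frac{\sqrt d}{2\rho}\int_{-\rho}^{\rho}\big(\alpha(t+\eta)-\alpha(t)\big)\,dt
=\frac{\sqrt d}{2\rho}\Big(\int_{\rho}^{\rho+\eta}\alpha-\int_{-\rho}^{-\rho+\eta}\alpha\Big)
\le\frac{\pi\sqrt d}{2\rho}\,\eta.$$

For general $z$ and $z'$, change one coordinate at a time and use $\|z-z'\|_1\le\sqrt d\,\|z-z'\|$. ∎

### A.3 Combining the Layers

*Proof of Theorem 3.* Fix $x$. All activations below are computed with parameters $\theta+\Delta$.

**Step 1: Noise from a Cube.** First let $\Delta$ be uniform on $[-\rho,\rho]^D$, so that its coordinates are independent. Let $R$ and $A$ bound $R_1$ and all the $A_k$, respectively, on $\theta+[-\rho,\rho]^D$. Set

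$$S_k=\max_i\,\mathbb E\,\mathrm I[y_i^{(k)}].$$

Only bit $i$ affects $y_i^{(0)}$, so $S_0\le2R$.

For $k\ge1$, condition on all of $\Delta$ except the part $\xi$ that is added to $\beta_k$. By (1), we have $Y_i^{(k)}(x)=z+\xi$ and $Y_i^{(k)}(x^{\oplus q})=z'+\xi$, where $z$ and $z'$ do not depend on $\xi$. Apply Lemma 8, sum over $q$, and remove the conditioning. Together with Lemma 7, this gives

$$\mathbb E\,\mathrm I[y_i^{(k)}]\ \le\ \frac{\pi d}{2\rho}\,\mathbb E\,\mathrm I[Y_i^{(k)}]\ \le\ \frac{\pi dA}{\rho}\,S_{k-1}.\tag{5}$$

Hence $S_L\le2R(\pi dA/\rho)^L$.

**Step 2: Noise from the Sphere.** Deleting two coordinates from a uniform point on the radius-$\rho$ sphere in $\mathbb R^D$ leaves a uniform point $\omega$ in the radius-$\rho$ ball of $\mathbb R^{D-2}$. Indeed, parametrize the sphere as $(\omega,r\cos\psi,r\sin\psi)$ with $r=\sqrt{\rho^2-\|\omega\|^2}$. The surface element is then $r\sqrt{1+\|\nabla r\|^2}\,d\omega\,d\psi=\rho\,d\omega\,d\psi$.

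We delete two coordinates belonging to $v$, on which the nonnegative quantity $\mathrm I[y_n^{(L)}]$ does not depend. Its mean over the sphere thus equals its mean over the ball. The ball lies inside $[-\rho,\rho]^{D-2}$, so this mean is at most $\kappa S_L$, where $\kappa$ is the volume of that cube divided by the volume of the ball. By (2),

$$\mathbb E_\Delta\,s(x,T_{\theta+\Delta})\le\kappa\sqrt d\,(\|v\|+\rho)^2R\,(\pi dA/\rho)^L=:B,$$

which depends on neither $n$ nor $x$. ∎

**Remark 9.** Under causal masking, Lemma 7 holds with the average taken over $j\le i$. Inequality (5) uses only that an average is at most a maximum, so it is unchanged.

## B Proof of Theorem 4

Draw $x$, $\Delta$ and a uniform $q\in\{1,\dots,n\}$ independently, and write $\|Z\|_{L^2}=(\mathbb EZ^2)^{1/2}$. For a function $f$ of $x$, possibly depending on $\Delta$, let $\partial f=\frac12\big(f(x)-f(x^{\oplus q})\big)$. Then

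$$\|\partial f\|_{L^2}^2=\frac{\mathbb E_\Delta\,as_n(f)}{n},\qquad \|\partial f\|_{L^2}\le\|f\|_{L^2}.$$

The equality is Definition 2. The inequality holds because $f(x^{\oplus q})$ and $f(x)$ have the same distribution. By the triangle inequality and Theorem 3,

$$\sqrt{\frac{as_n(T_\theta)}n}=\|\partial T_\theta\|_{L^2}
\le\|\partial(T_\theta-T_{\theta+\Delta})\|_{L^2}+\|\partial T_{\theta+\Delta}\|_{L^2}
\le\sqrt{L_{\rho,n}(T_\theta)}+\sqrt{\frac Bn}.$$

This is (3), and letting $n\to\infty$ gives (4). ∎

## C Proofs of Propositions 5 and 6

### C.1 Arbitrary Logits in the First Layer

**Lemma 10.** *For all $K_{1,h}$ and $Q_{1,h}$, and every position $i$,*

$$\mathbb E_x\,\mathrm I[Y_i^{(1)}]\le A_1':=\lambda_1R_1\Big(2+6\sum_h\|V_{1,h}\|\Big).$$

*Proof.* Fix a first-layer head and a bit $q\ne i$. Let $\mu$ be the weighted mean that the head would compute at position $i$ if position $q$ were deleted. It does not depend on $x_q$, and $m_i-\mu=\hat a_{iq}\,(y_q^{(0)}-\mu)$. Therefore

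$$\|m_i(x)-m_i(x^{\oplus q})\|\le2R_1\big(\hat a_{iq}(x)+\hat a_{iq}(x^{\oplus q})\big).$$

The two weights have the same expectation over $x$, and $\sum_q\hat a_{iq}(x)=1$. So the bits $q\ne i$ contribute at most $4R_1$ to $\mathbb E_x\mathrm I[m_i]$. Bit $i$ contributes at most $2R_1$. The claim follows from (1) and $\mathrm I[y_i^{(0)}]\le2R_1$. ∎

*Proof of Proposition 5.* Repeat Appendix A.3, now also averaging over $x$ in the definition of $S_k$. The first inequality of (5) and Lemma 10 give $S_1\le\frac{\pi d}{2\rho}\sup A_1'$, with the supremum over the cube around $\theta_n$. Use (5) in full only for $k\ge2$. None of $A_1',A_2,\dots,A_L$ involves $K_{1,h}$ or $Q_{1,h}$, so $\mathbb E_\Delta\,as_n(T_{\theta_n+\Delta})$ is bounded independently of $n$. This is all that Appendix B requires. ∎

### C.2 Recovering the Blowup Bound

*Proof of Proposition 6.* We may assume that the blowup is finite on every input. Apply the standard inequality

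$$\Big\|\frac{u}{\|u\|}-\frac{u'}{\|u'\|}\Big\|\le\frac{2\|u-u'\|}{\|u\|}$$

to the map $u$ from Lemma 8. Since $u$ is 1-Lipschitz and $\|u(z)\|^2=d(\sigma^2(z)+\epsilon)$, we obtain $\mathrm I[y_i^{(k)}]\le2\tau_k\,\mathrm I[Y_i^{(k)}]$ at every $x$.

Put $G_k=\mathrm I[Y_n^{(k)}]+\frac1n\sum_j\mathrm I[Y_j^{(k)}]$. Lemma 7 gives $G_k\le6A_k\tau_{k-1}G_{k-1}$ for $k\ge2$, so by (2),

$$s(x,T_\theta)\le\sqrt d\,\|v\|^2\,6^{L-1}A_2\cdots A_L\cdot\mathrm{Blowup}(x)\,G_1(x).$$

Multiply this by the trivial bound $s(x,T_\theta)\le d\|v\|^2n$, take square roots, and average over $x$. Lemma 10 gives $\mathbb E_xG_1\le2A_1'$, so Cauchy–Schwarz yields

$$as_n(T_\theta)^2\le Cn\,\mathbb E_x[\mathrm{Blowup}(x)],\qquad C=2d^{3/2}\|v\|^4\,6^{L-1}A_1'A_2\cdots A_L.$$

By the definitions of $A_1'$ and $A_k$, this constant has the stated form. ∎
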